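# Incentives and Delay when Servers are Strategic: An Exact Law and Optimal Design under Longest-Idle Routing

Claude

*Autonomous unpublished manuscript*

**Abstract.** People who serve a queue choose how fast to work, and their choice depends on how the queue is organized. Exact analyses of such strategic servers have mostly concerned symmetric equilibria of one pooled queue or of separate queues. We allow any compatibility graph between jobs and servers, unequal servers, and general patience. Arrivals are Poisson, each server picks a fixed exponential service rate, jobs are served in arrival order, and an arrival goes to the longest idle compatible server. We prove an exact law: the elasticity of a server's idle fraction with respect to her own rate equals the mean number of jobs present that she is serving or will serve. At a given rate and utilization, her incentive to work is therefore proportional to her customers' response time.

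The law solves the joint pooling and staffing problem in this class. Suppose that servers are identical with a bounded value of idleness, jobs do not abandon, and staffing and waiting costs are linear. At arrival rate $\lambda$, no pure equilibrium of any graph costs less than $\Gamma\lambda$, where $\Gamma$ is the value of an explicit two-variable program. A simple two-tier graph has an equilibrium of cost $\Gamma\lambda+O(1)$. We also address two questions of Gopalakrishnan, Doroudi, Ward and Wierman. Their $M/M/N$ game can have asymmetric equilibria with two servers, but has none when $N$ is large and $\lambda/N$ is bounded away from zero. If idleness is valued logarithmically and no minimum rate is imposed, every graph has a unique equilibrium. In that case, under a convexity condition on effort costs, square-root staffing of the $M/M/N$ queue is asymptotically optimal when the ratio of staffing cost to waiting cost is below an explicit threshold.

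## 1. Introduction.

Much of the theory of service systems is about flexibility. Pooling queues, cross-training agents and letting each job wait for several servers all reduce delay when service rates are fixed. When the servers are people, the rates are not fixed. Field and laboratory studies find that workers can be slower when they share a queue than when each has her own [20, 21].

Gopalakrishnan, Doroudi, Ward and Wierman [14] introduced a model in which this effect can be studied. Each server chooses her rate, weighing idle time against the cost of effort. For the pooled $M/M/N$ queue they found the symmetric equilibria and showed that the optimal staffing is $\lambda/a^\star+o(\lambda)$, for a constant $a^\star$ determined by the effort cost. This exceeds the offered load by order $\lambda$.

Their result raises a design question. Between one shared queue and $N$ separate ones lie small teams, chains, overlapping skills, power-of-$d$ schemes and many irregular arrangements. One might hope that some of these keep the short waits of pooling together with the strong incentives of separate queues. Testing them one at a time is impractical, since even the pooled queue required a long calculation in [14].

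*We show that, under first come first served and longest-idle routing, no such arrangement exists.* Incentives and delay are tied by an identity in which the arrangement does not appear. The same identity tells us which arrangement is best.

### 1.1. Contributions of this paper.

Throughout, arrivals are Poisson, service is exponential at a fixed rate chosen by each server, routing is as just described, and equilibria are in pure strategies.

*The Incentive–Delay Law (Section 3):* Let $\mu_i$ be the rate of server $i$ and $I_i$ her idle fraction. Let $L_i$ be the mean number of jobs in the system that she is serving or will serve. We prove that
$$\frac{\partial\log I_i}{\partial\log\mu_i}=L_i$$
for every compatibility graph, all patience distributions and all stable rates (Theorem 1). From this we identify the rates and utilizations at which a server can operate in equilibrium, and the delay that accompanies each (Theorem 2).

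*Pooling and Staffing (Section 4):* Consider patient jobs, linear costs, and identical servers with a bounded value of idleness. We minimize the total cost over all staffing levels, graphs and equilibria, to within an additive constant (Theorem 3). For the utility of [14] with effort cost proportional to $\mu^p$, $p\ge2$, complete pooling is asymptotically optimal exactly when the ratio of staffing cost to waiting cost is at most $p(p+1)/(p+2)$ (Theorem 4).

*Asymmetric Equilibria and the Value of Idleness (Section 5):* The authors of [14] expected asymmetric equilibria to exist. We confirm this for two servers, and rule them out when $N$ is large and $\lambda/N$ is bounded away from zero (Theorem 5). They also asked how optimal staffing changes if scarce idle time is valued more highly. For a logarithmic value and no minimum rate, we show that the game on any graph has a strictly concave potential (Theorem 6). Under a convexity condition, we then find an explicit square-root staffing rule for the pooled queue and the cost threshold below which it is asymptotically optimal (Theorem 7).

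### 1.2. Related work.

The tension between pooling and incentives was identified for two competing servers by Gilbert and Weng [12], and studied further by Cachon and Zhang [10]. Armony, Roels and Song [3] compare pooled and dedicated queues when servers choose their rates. Gopalakrishnan [13] makes this comparison in the model of [14] with rate-based routing, treating the pooled case numerically. These papers compare particular designs. We optimize over all compatibility graphs, although for one routing rule.

For many servers, Zhan and Ward [22] add payments and service quality, and Zhong, Gopalakrishnan and Ward [23] study finite buffers. Büke, dos Reis and Platonov [9] characterize equilibria of heterogeneous servers in one pool in a many-server limit. They also show that the quality-and-efficiency-driven regime can be optimal if discomfort grows fast enough as idleness vanishes. Our Theorems 1 and 6 are exact for finite systems. Theorem 7 gives the threshold and the staffing constant in the logarithmic case.

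Our tools come from product-form queues. The stationary distribution under our routing rule is due to Adan and Weiss [2]; see also [1] and the survey of Gardner and Righter [11]. Lemma 1 is a continuous-state counterpart of that distribution and of the formulas of Gumbel [15] and Baccelli and Hebuterne [4]. We verify it directly. Bonald, Comte and Mathieu [6] use two facts about balanced fairness that are close to the core of our proof: conditioning on an idle server removes that server from the system, and derivatives of the normalizing constant give mean populations. They use these facts to compute performance at fixed rates. To our knowledge, the incentive–delay law and its consequences for equilibria are new.

## 2. A model for strategic servers in a flexible system.

### 2.1. Model and notation.

An *architecture* consists of $N$ servers and finitely many job types. Jobs of type $k$ arrive in a Poisson stream of rate $\lambda_k>0$ and may be served by any server in a nonempty set $S_k$. Every server belongs to some $S_k$, and $\lambda=\sum_k\lambda_k$.

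A waiting job of type $k$ abandons after a patience time distributed as $\tau_k\in[0,\infty]$. Jobs are *patient* if every $\tau_k$ is infinite. Service times at server $i$ are exponential with rate $\mu_i$. All these primitives are independent.

A server who becomes free takes the oldest compatible waiting job. An arrival that finds compatible idle servers goes to the one who has been idle longest. This rule is known as FCFS-ALIS. We call $\boldsymbol\mu=(\mu_1,\dots,\mu_N)$ *stable* if
$$\sum_{k:\,S_k\subseteq B}\lambda_k\,\mathbb P(\tau_k=\infty)<\sum_{j\in B}\mu_j\quad\text{for every nonempty set $B$ of servers.}\tag{1}$$

In steady state, $I_i$ is the probability that server $i$ is idle, $u_i=1-I_i$ is her utilization, and $\mu_iu_i$ is her throughput. We write $L_i$ for the mean number of jobs present that she is serving or will serve. By Little's law, their mean response time is $T_i=L_i/(\mu_iu_i)$.

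*Complete pooling* has a single type, compatible with all servers. With patient jobs this is the $M/M/N$ queue of [14], whose steady state is the same under every idle-time-order-based policy, including Random [14, Theorem 9]. *Dedicated queues* have $|S_k|=1$ for all $k$. Other examples are teams, chains, skill-based call centers, loss systems, and power-of-$d$ dispatching in which a job waits for the first of $d$ randomly sampled servers.

### 2.2. The game.

Server $i$ chooses $\mu_i\in(\ell,\infty)$ to maximize
$$U_i(\boldsymbol\mu)=g_i(I_i(\boldsymbol\mu))-c_i(\mu_i).$$
The effort cost $c_i$ is continuous, convex and strictly increasing on $[0,\infty)$, is $C^2$ on $(0,\infty)$, and has $c_i(0)=0$. The value of idleness $g_i$ is concave and $C^2$ on $(0,1]$, with $g_i'>0$. We put $g_i(0)=g_i(0+)$, which may be $-\infty$. The utility in [14] has $g_i(I)=I$.

We consider two choices of the minimum rate: $\ell=\lambda/N$, as in [14], and $\ell=0$. Results hold for both unless stated otherwise. An *equilibrium* is a stable vector of rates from which no server gains by deviating. Following [14, footnote 2], a server whose deviation destroys stability has idle fraction zero.

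## 3. The incentive–delay law.

### 3.1. The idle time of a server.

Suppose that arrivals were stopped at time $t$, and let $t+V_i(t)$ be the time at which server $i$ finishes her last job. If she is busy, $V_i(t)$ is the remaining service time of the jobs that she will serve. If she is idle, $-V_i(t)$ is the time for which she has been idle.

Later arrivals never affect earlier ones. Hence a job of type $k$ is offered the wait $(\min_{j\in S_k}V_j)^+$ and, unless it abandons, goes to the minimizing server. This is the known equivalence with least-workload routing [5, 11], and it makes $\mathbf V$ a Markov process.

Let $H_k(z)=z$ for $z\le0$ and $H_k(z)=\mathbb E\min(\tau_k,z)$ for $z>0$. Define
$$\Psi(\mathbf v)=\sum_k\lambda_kH_k\Big(\min_{j\in S_k}v_j\Big),\qquad Z(\boldsymbol\mu)=\int_{\mathbb R^N}e^{\Psi(\mathbf v)-\sum_j\mu_jv_j^+}\,d\mathbf v.$$

**Lemma 1.** *For $\boldsymbol\mu\in[0,\infty)^N$, $Z(\boldsymbol\mu)$ is finite if and only if (1) holds. In that case $\mathbf V$ has a unique stationary distribution, with density*
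$$\pi(\mathbf v)=Z(\boldsymbol\mu)^{-1}\exp\Big(\Psi(\mathbf v)-\sum_j\mu_jv_j^+\Big).\tag{2}$$

The architecture enters (2) only through $\Psi$, and the exponent does not involve $\mu_i$ on the set where server $i$ is idle. These two features give our main result.

**Theorem 1 (Incentive–delay law).** *In every architecture, at every stable $\boldsymbol\mu$, and for every server $i$,*
$$\mu_i\frac{\partial I_i}{\partial\mu_i}=I_iL_i.\tag{3}$$
*Moreover, $\partial I_j/\partial\mu_i\ge0$ for all $j$, and*
$$u_i\le L_i\le\frac{u_i}{1-u_i}.\tag{4}$$

**Example 1 (Dedicated and pooled queues).** In an $M/M/1$ queue, $I=1-\lambda/\mu$. Its elasticity is $\lambda/(\mu-\lambda)$, the mean number in system, and the upper bound in (4) is attained. In an $M/M/N$ queue with equal rates, $L_i$ equals
$$L^{\rm pool}_N(u)=u+\frac{u\,\mathrm{ErlC}(N,Nu)}{N(1-u)},\tag{5}$$
where $\mathrm{ErlC}$ is the Erlang C delay probability. This tends to the lower bound in (4) as $N\to\infty$. Substituting (5) into (3) recovers the symmetric first order condition of [14].

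We can write (3) as
$$\mu_i\frac{\partial I_i}{\partial\mu_i}=u_i(1-u_i)+(1-u_i)(L_i-u_i).$$
The first term is the same in all architectures. In the second, $L_i-u_i$ is the mean number of jobs waiting for server $i$. At a given rate and utilization, an architecture can strengthen her incentive only by making her customers wait.

### 3.2. Equilibrium characterization.

For preferences $(g,c)$, define
$$\mathcal L(\mu,u)=\frac{\mu c'(\mu)}{(1-u)\,g'(1-u)}.$$
Let $\mathcal F$ be the set of $(\mu,u)\in(0,\infty)\times(0,1)$ such that
$$u\le\mathcal L(\mu,u)\le\frac u{1-u}\tag{6}$$
and, in the case $\ell=0$ only,
$$g(1-u)-c(\mu)\ge g(0).\tag{7}$$
We write $\mathcal L_i$ and $\mathcal F_i$ when the preferences are those of server $i$.

A *two-tier architecture* has patient jobs and a parameter $b\in[0,\lambda/N]$. Each server has her own stream of rate $b$, and the remaining stream, of rate $\lambda-Nb$, is shared by all. The endpoints are complete pooling and dedicated queues.

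**Theorem 2.**

(i) *In every equilibrium of every architecture, each server has $(\mu_i,u_i)\in\mathcal F_i$ and $L_i=\mathcal L_i(\mu_i,u_i)$.*

(ii) *Let all servers have preferences $(g,c)$, and let $(\mu,u)\in\mathcal F$. If $\mathcal L(\mu,u)>u$, then for every large $N$ some two-tier architecture with $\lambda=N\mu u$ has the symmetric equilibrium $\mu$. If $\mathcal L(\mu,u)=u$, then $(\mu,u)$ is a limit of symmetric equilibria under complete pooling.*

Thus two equilibria in which a server has the same rate and utilization give her customers the same mean response time, whatever the graphs and whoever her colleagues are. There is also a limit on response times that no amount of staffing removes.

**Corollary 1.** *Suppose $g_i(I)=I$, and let $\hat\mu_i$ solve $\hat\mu_ic_i'(\hat\mu_i)=1/4$. Then $T_i\ge1/\hat\mu_i$ in every equilibrium of every architecture.*

## 4. Pooling and staffing strategic servers.

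### 4.1. Preliminaries.

In this section jobs are patient, and servers have common preferences $(g,c)$ with $g(0)>-\infty$. The manager faces a Poisson stream of rate $\lambda$. She chooses $N$, splits the stream at random into types, and chooses the sets $S_k$. As in [7, 14], the cost is
$$C=c_SN+\bar w\,Q,$$
where $Q$ is the mean number of waiting jobs and $c_S,\bar w>0$. Define
$$\gamma(\mu,u)=\frac{c_S+\bar w\,(\mathcal L(\mu,u)-u)}{\mu u},\qquad\Gamma=\inf_{(\mu,u)\in\mathcal F}\gamma(\mu,u).\tag{8}$$

### 4.2. An optimal design.

**Theorem 3.** *The infimum in (8) is attained, and the following hold.*

(i) *For every $\lambda$, every equilibrium of every architecture has $C\ge\Gamma\lambda$.*

(ii) *Fix $(\mu^\circ,u^\circ)\in\mathcal F$. For all large $\lambda$, some two-tier architecture with $N=\lceil\lambda/(\mu^\circ u^\circ)\rceil$ servers has a symmetric equilibrium with $C\le\gamma(\mu^\circ,u^\circ)\lambda+O(1)$.*

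*Hence the optimal cost over all staffing levels, architectures and equilibria is $\Gamma\lambda+O(1)$.*

The lower bound has no error term and covers asymmetric equilibria. The equilibrium in (ii) is exact, although we do not claim that it is unique.

The same argument handles a workforce with finitely many kinds of server when $\ell=0$. By Theorem 2(i), any equilibrium places each server at a point of her own set $\mathcal F_i$, and total cost and throughput are sums over these points. Conversely, fix any finite mixture of such points. Applying part (ii) to each point realizes the mixture by separate two-tier pools, with $O(1)$ extra servers and $O(1)$ extra cost.

### 4.3. When is complete pooling optimal?

Take $g(I)=I$ and $c(\mu)=c_E\mu^p$. The optimal staffing of the pooled queue found in [14] is $\lambda/a^\star+o(\lambda)$, where
$$a^\star=\frac{p+1}{p+2}\left(\frac{p+1}{c_E\,p\,(p+2)^2}\right)^{1/p}.$$
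Put $s=c_S/\bar w$ and
$$s_0=\frac{p(p+1)}{p+2},\qquad \hat u=\frac{p+3-\sqrt{p^2+2p+5}}2,\qquad s_1=p^2-1-(p-2)\hat u.$$

**Theorem 4.** *Let $g(I)=I$, $c(\mu)=c_E\mu^p$ with $p\ge2$, and $\ell=\lambda/N$.*

(a) *If $s\le s_0$, then $\Gamma=c_S/a^\star$, and complete pooling is optimal to within $O(1)$.*

(b) *If $s_0<s<s_1$, then (8) has a unique minimizer. With $L=\mathcal L(\mu,u)$, it satisfies $u<L<u/(1-u)$ and*
$$(p-1)L+u=s,\qquad\frac pu+\frac1L=\frac1{1-u}.$$
*All equilibria of complete pooling and of dedicated queues exceed the optimal cost by order $\lambda$.*

(c) *If $s\ge s_1$, then dedicated queues are optimal to within $O(1)$.*

Taking $s=s_0$ shows that every equilibrium of every architecture satisfies
$$Q\ge s_0\Big(\frac\lambda{a^\star}-N\Big).$$
Each server removed from the staffing level of [14] must therefore be paid for with $s_0$ waiting customers. In particular, that staffing level is needed, to first order, by every architecture whose mean wait vanishes.

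For quadratic effort costs, $s_0=3/2$ and $s_1=3$. Between these values the gain from partial pooling is modest. At $s=2$, complete pooling costs about 3.7% more than the optimum and dedicated queues about 3.0% more. As $s\to\infty$, the ratio of the pooled cost to the optimum tends to $16/3^{3/2}\approx3.08$.

## 5. Asymmetric equilibria and the value of idleness.

### 5.1. Asymmetric equilibria.

Here we consider exactly the game of [14]: complete pooling, patient jobs, $g(I)=I$, a common cost $c$, and $\ell=\lambda/N$.

**Theorem 5.**

(i) *Let $N=2$ and $\lambda=1$. Any distinct rates $x,y>1/2$ with $x+y=(1+\sqrt{17})/4$ form an equilibrium for some linear effort cost.*

(ii) *Let $\kappa=(\lambda/N)\,c'(\lambda/N)$. If $N\ge(1+\kappa)/\kappa^2$, every equilibrium is symmetric.*

For example, the rates $3/4$ and $(\sqrt{17}-2)/4\approx0.531$ form an equilibrium for a linear cost with slope about $0.683$. Since $\kappa$ increases with $\lambda/N$, part (ii) applies to all large systems in which $\lambda/N$ is bounded away from zero.

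### 5.2. Servers who value scarce idleness.

By (2), $I_i$ is the probability that the whole system is empty, multiplied by a factor that server $i$ cannot influence. If idleness is valued logarithmically, all servers therefore contribute to a single public good.

**Theorem 6.** *Consider any architecture, with $\ell=0$, $g_i(I)=\log I$, and possibly different costs $c_i$. On the stable set,*
$$\Phi(\boldsymbol\mu)=-\log Z(\boldsymbol\mu)-\sum_ic_i(\mu_i)$$
*is a strictly concave exact potential in the sense of [19]. The game has exactly one equilibrium, namely the maximizer of $\Phi$. Cyclic best responses converge to it from every stable starting point.*

Now take the $M/M/N$ queue with patient jobs and a common cost $c$. Assume that $\phi(\mu)=\mu c'(\mu)$ is convex. This holds under the condition $c'''\ge0$ of [14], and for all costs $c_E\mu^p$ with $p\ge1$. Define $\mu_0$, $\eta$ and $R$ by
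$$\phi(\mu_0)=1,\qquad\eta=\mu_0\phi'(\mu_0),\qquad R=\lambda/\mu_0.$$
For power costs, $\eta=p$. Let
$$\alpha(\beta)=\Big(1+\beta e^{\beta^2/2}\int_{-\infty}^\beta e^{-t^2/2}dt\Big)^{-1}$$
be the Halfin–Whitt delay function. For $\beta>0$, put
$$z(\beta)=\Big(1+\frac1\eta\Big)\beta-\frac{\alpha(\beta)}{\eta\beta},\qquad J(\beta)=c_S\Big(1+\frac1\eta\Big)\beta+\Big(\bar w-\frac{c_S}\eta\Big)\frac{\alpha(\beta)}\beta.$$

**Theorem 7.** *In this setting, with $g(I)=\log I$ and $\ell=0$, let $\lambda\to\infty$.*

(i) *If $c_S<\eta\bar w$, then $J$ has a minimizer $\beta^\star$, and the minimum cost over $N$ is $c_SR+J(\beta^\star)\sqrt R+o(\sqrt R)$. It is attained to within $o(\sqrt R)$ by*
$$N=\big\lceil R+z(\beta^\star)\sqrt R\,\big\rceil.$$
*Under this staffing, the equilibrium rate tends to $\mu_0$ and the delay probability tends to $\alpha(\beta^\star)\in(0,1)$. No architecture with patient jobs costs less than $c_SR$.*

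(ii) *If $c_S>\eta\bar w$, the mean wait under optimal staffing stays bounded away from zero.*

The problem of minimizing $J$ is the classical one of Borst, Mandelbaum and Reiman [7], with the cost ratio $\bar w/c_S$ replaced by $(\eta\bar w-c_S)/((\eta+1)c_S)$. Waiting is cheaper than in the classical model because it makes the servers work faster.

## 6. Concluding remarks.

Under FCFS-ALIS, the elasticity of a server's idle time equals her mean number of jobs. This reduces the choice among all compatibility graphs to a problem in two variables. It also shows that, for the utility of [14], extra staff is the price of short waits in any graph.

The restriction on routing matters. Policies that use the servers' rates can strengthen incentives, as [14] shows for two servers, and our lower bounds do not apply to them. We have also assumed exponential service at rates that do not react to the state of the system.

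Dispatching by queue length is a natural next case. Identity (3) holds whenever a server's queue is a birth–death chain whose birth rates do not depend on her service rate. This is the usual mean-field description of a tagged server under such policies. We therefore expect an asymptotic version of the law for them, but we have not proved one.

# Technical Appendix

We write $\partial_i$ for $\partial/\partial\mu_i$. In symmetric systems, $a=\lambda/N$.

## PROOFS FROM SECTION 3

### Proof of Lemma 1.

*Integrability.* Let $\theta_k=\mathbb P(\tau_k=\infty)$. For each $\delta>0$ there is a constant $C_\delta$ such that
$$\theta_kz\le H_k(z)\le(\theta_k+\delta)z+C_\delta\qquad(z\ge0).$$
Replace $H_k(z)$ by $\theta_kz$ for $z\ge0$. The exponent in (2) becomes
$$-\int_0^\infty\Big(\sum_{j\in B_t}\mu_j-\sum_{k:S_k\subseteq B_t}\lambda_k\theta_k\Big)dt-\int_0^\infty\sum_{k:S_k\cap A_t\ne\emptyset}\lambda_k\,dt,$$
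where $B_t=\{j:v_j>t\}$ and $A_t=\{j:v_j<-t\}$.

Under (1), this is at most $-\delta_0\|\mathbf v\|_\infty$ for some $\delta_0>0$. Taking $\delta$ small shows that the original integrand decays exponentially, locally uniformly in $\boldsymbol\mu$. So $Z$ is finite and may be differentiated under the integral sign.

If (1) fails for a set $B$, the exponent is nonnegative on the ray $\{t\mathbf 1_B:t\ge0\}$. It is Lipschitz, hence bounded below on a tube around that ray, and $Z=\infty$.

*Invariance.* Between arrivals, every coordinate of $\mathbf V$ decreases at unit speed. A job of type $k$ is eventually served with probability $H_k'(\min_{S_k}v_j)$. Thus, for almost every $\mathbf v$, jobs are assigned to server $j$ at rate $r_j(\mathbf v)=\partial\Psi/\partial v_j$. An assignment replaces $v_j$ by $v_j^+$ plus an exponential variable of rate $\mu_j$.

The jumps therefore act on densities through the bounded operator on $L^1(\mathbb R^N)$ given by
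$$\mathcal Jf(\mathbf v)=\sum_j\mathbf 1_{\{v_j>0\}}\int_{-\infty}^{v_j}(r_jf)(z,\mathbf v_{-j})\,\mu_je^{-\mu_j(v_j-z^+)}dz-\sum_jr_j(\mathbf v)f(\mathbf v).$$
Take $f=\pi$. The factor $e^{\mu_jz^+}$ cancels, and the $j$th integral equals
$$\frac{\mu_j}Z\,e^{-\sum_m\mu_mv_m^+}\int_{-\infty}^{v_j}\frac{\partial}{\partial z}e^{\Psi(z,\mathbf v_{-j})}dz=\mu_j\pi(\mathbf v).$$
Here $\Psi\to-\infty$ as $z\to-\infty$, because $j$ belongs to some $S_k$. Consequently, almost everywhere,
$$\mathcal J\pi=\pi\sum_j\big(\mu_j\mathbf 1_{\{v_j>0\}}-r_j\big)=-\sum_j\frac{\partial\pi}{\partial v_j}.\tag{9}$$

Let $P_tf(\mathbf v)=f(\mathbf v+t\mathbf 1)$. Started from $\pi$, the process has densities $f_t$ that solve
$$f_t=P_t\pi+\int_0^tP_{t-t'}\mathcal Jf_{t'}\,dt'.$$
The solution is unique by Gronwall's inequality. Since $\pi$ is locally Lipschitz with integrable gradient, (9) shows that $f_t=\pi$ is a solution. So $\pi$ is stationary.

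*Uniqueness.* From any state, with positive probability, the system empties and then $N$ arrivals of suitable types make all servers busy before any service ends. At that moment the coordinates of $\mathbf V$ are independent exponentials, whatever the initial state was. The process sampled at independent exponential times is therefore irreducible, and it has at most one invariant probability measure [18, Chapter 10]. ∎

### Proof of Theorem 1.

Let $Z_i$ be the integral defining $Z$, restricted to $\{v_i<0\}$. It does not depend on $\mu_i$, and
$$I_i=Z_i(\boldsymbol\mu_{-i})/Z(\boldsymbol\mu).\tag{10}$$
Hence $\partial_i\log I_i=-\partial_i\log Z=\mathbb EV_i^+$.

Consider a job served by $i$, with wait $D$ and service time $X$. It contributes $DX+X^2/2$ to the area under $V_i^+(t)$, and $X$ is exponential with rate $\mu_i$ and independent of $D$. Such jobs arrive at rate $\mu_iu_i$. In a stationary system, the mean workload is the arrival rate times the mean area per job [8]. Together with Little's law, this gives
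$$\mathbb EV_i^+=\mu_iu_i\Big(\frac{\mathbb ED}{\mu_i}+\frac1{\mu_i^2}\Big)=\frac{L_i}{\mu_i}.$$
This proves (3). The bound $L_i\ge u_i$ is immediate.

For the remaining claims we use the continuous FKG inequality [17]: if the logarithm of a density on $\mathbb R^N$ is supermodular, then any two nondecreasing square-integrable functions have nonnegative covariance.

A nondecreasing function of $\min_{j\in S}v_j$ is supermodular, and so is any function of one coordinate. Thus $\log\pi$ is supermodular. For every bounded nonincreasing function $h$ that does not depend on $\boldsymbol\mu$,
$$\partial_i\,\mathbb Eh(\mathbf V)=-\operatorname{Cov}(h(\mathbf V),V_i^+)\ge0.\tag{11}$$
Taking $h=\mathbf 1_{\{v_j<0\}}$ gives $\partial_iI_j\ge0$.

The total assignment rate
$$r(\mathbf v)=\sum_jr_j(\mathbf v)=\sum_k\lambda_kH_k'\Big(\min_{j\in S_k}v_j\Big)$$
is nonincreasing, because each $H_k$ is concave. Integrating (9) gives $\sum_j\mu_j(1-I_j)=\mathbb Er(\mathbf V)$. Differentiating this identity and using (11), we find
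$$u_i-\sum_j\mu_j\,\partial_iI_j\ge0.$$
Every term of the sum is nonnegative, so $I_iL_i=\mu_i\partial_iI_i\le u_i$. This is the upper bound in (4). ∎

### Proof of Theorem 2.

(i) The action sets and the stable set are open. So every equilibrium satisfies $g_i'(I_i)\,\partial_iI_i=c_i'(\mu_i)$. By (3), this says that $L_i=\mathcal L_i(\mu_i,u_i)$, and then (4) gives (6). If $\ell=0$, a deviation to rate $x$ yields at least $g_i(0)-c_i(x)$. Letting $x\downarrow0$ gives (7).

For (ii) we must check that a solution of the first order condition is a global best response. Idle time need not be concave in a server's own rate [14], so this needs an argument.

**Lemma 2.** *For each $\bar u<1$ there is an $N_0$ with the following property. Let $N\ge N_0$, $0<u\le\bar u$, $\mu>0$ and $\lambda=N\mu u$, and suppose that*
$$L_N^{\rm pool}(u)\le\mathcal L(\mu,u)\le\frac u{1-u}.\tag{12}$$
*If $\ell=0$ and the first inequality is strict, assume (7) as well. Then $\mu$ is a symmetric equilibrium of some two-tier architecture. One can take $b=0$ if the first inequality is an equality, and $b=a$ if the second is.*

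*Proof.* Put $\lambda_0=\lambda-Nb$. In the two-tier architecture,
$$\Psi(\mathbf v)=\lambda_0\min_jv_j+b\sum_jv_j\le a\sum_jv_j.$$
Let all rates equal $\mu>a$. By dominated convergence, $L_i=\mu\,\mathbb EV_i^+$ is continuous in $b\in[0,a]$. Its values at the endpoints are the two bounds in (12). Choose $b$ with $L_i=\mathcal L(\mu,u)$. By (3), the first order condition then holds.

Now let server 1 use a rate $x>b$. We claim that $I_1$ is concave in $x$. If $b=a$, then $I_1=1-a/x$ and the claim is clear. Suppose $b<a$, and choose the unit of time so that $\mu=1$. Put
$$d=(N-1)(1-b)-\lambda_0\ge N(1-\bar u)-1.$$
For large $N$ we have $d>0$, and every $x>b$ preserves stability.

We use the identity $e^{\lambda_0m}=\int_{-\infty}^m\lambda_0e^{\lambda_0t}dt$ and integrate out $v_2,\dots,v_N$. The density of $V_1$ is then proportional to $e^{bv-xv^+}\psi(v)$, where
$$\psi(v)=\int_{-\infty}^v\lambda_0e^{\lambda_0t}\Big(\int_t^\infty e^{bz-z^+}dz\Big)^{N-1}dt.$$
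For $v\ge0$ we have $\psi'(v)=\psi'(0)e^{-dv}$. Put $y=x-b$. Integration by parts gives
$$\frac{1-I_1}{I_1}=\frac{\int_0^\infty e^{-yv}\psi(v)\,dv}{\int_{-\infty}^0e^{bv}\psi(v)\,dv}=\frac Ay+\frac B{y(y+d)},$$
where $A,B>0$ do not depend on $x$.

At $x=1$ we have $y\le1$, and the left side is at most $\omega=\bar u/(1-\bar u)$. Hence $A\le\omega$ and $B\le\omega(1+d)$. It follows that $d-A>2\sqrt B$ once $N\ge N_0(\bar u)$. The equation $(\xi-A)(d-\xi)=B$ then has two roots, with $A<\xi_1<\xi_2<d$. Therefore
$$1-I_1=\frac{A(y+d)+B}{(y+A)(y+d)+B}=\frac{E_1}{y+\xi_1}-\frac{E_2}{y+\xi_2},\qquad E_j=\frac{A(d-\xi_j)+B}{\xi_2-\xi_1}.$$
Since $E_1>E_2>0$ and $0<\xi_1<\xi_2$, the second derivative of this expression is positive for $y>0$. This proves the claim.

The utility of server 1 is thus concave on $(b,\infty)$ and is maximized there at $\mu$. Rates $x\le b$ are available only if $\ell=0$ and $b>0$. They yield $g(0)-c(x)$, which is no improvement by (7). ∎

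(ii) By (5), $L_N^{\rm pool}(u)\to u$ as $N\to\infty$. If $\mathcal L(\mu,u)>u$, Lemma 2 applies for all large $N$.

Suppose instead that $\mathcal L(\mu,u)=u$. The function $\mu c'(\mu)$ is a continuous increasing bijection of $(0,\infty)$. So there are rates $\mu^{(N)}\to\mu$ with $\mathcal L(\mu^{(N)},u)=L_N^{\rm pool}(u)$. Lemma 2 applies to these rates with $b=0$. ∎

### Proof of Corollary 1.

If $\mu_i\le\hat\mu_i$, then $T_i\ge1/\mu_i\ge1/\hat\mu_i$. Otherwise, Theorem 2(i) gives
$$T_i=\frac{c_i'(\mu_i)}{u_i(1-u_i)}\ge4c_i'(\hat\mu_i)=\frac1{\hat\mu_i}.\qquad∎$$

## PROOFS FROM SECTION 4

### Proof of Theorem 3.

*Attainment.* Concavity gives $Ig'(I)\le g(I)-g(0)$, and convexity gives $c(\mu)\le\mu c'(\mu)$. Hence every point with $\mathcal L(\mu,u)=u$ satisfies (7), and $\mathcal F$ is nonempty.

Consider a sublevel set $\{\gamma\le\gamma_0\}$ in $\mathcal F$. On it, $\mu\ge c_S/\gamma_0$ and
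$$\frac{c'(\mu)}{u(1-u)g'(1-u)}=\frac{\mathcal L(\mu,u)}{\mu u}\le\frac{\gamma_0}{\bar w}+\frac{\gamma_0}{c_S}.$$
The numerator on the left is bounded away from zero. The denominator tends to zero as $u\to0$, and also as $u\to1$ because $g(0)$ is finite. So $u$ stays in a compact subset of $(0,1)$, and (6) then bounds $\mu$ from above. The sublevel sets are therefore compact, and the infimum is attained.

(i) Since jobs are patient, $Q=\sum_i(L_i-u_i)$ and $\lambda=\sum_i\mu_iu_i$. By Theorem 2(i),
$$C=\sum_i\mu_iu_i\,\gamma(\mu_i,u_i)\ge\Gamma\lambda.$$

(ii) Let $u=a/\mu^\circ$, so that $0\le u^\circ-u=O(1/N)$. The function $\mathcal L$ is Lipschitz near $(\mu^\circ,u^\circ)$. Hence any symmetric equilibrium within $O(1/N)$ of that point costs $\gamma(\mu^\circ,u^\circ)\lambda+O(1)$. We apply Lemma 2 with $\bar u=u^\circ$, in three cases.

**Case (I): $(\mu^\circ,u)$ satisfies (12).** Lowering the utilization preserves (7). So $\mu^\circ$ is an equilibrium of a two-tier architecture, at the required cost.

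**Case (II): $\mathcal L(\mu^\circ,u)<L_N^{\rm pool}(u)$.** As $\mu\to\infty$, $\mathcal L(\mu,a/\mu)\to\infty$ while $L_N^{\rm pool}(a/\mu)$ stays bounded. So the two are equal at some $\mu>\mu^\circ$, which is an equilibrium under complete pooling. By (5), it has $Q\le u^\circ/(1-u^\circ)$. Thus
$$C=c_SN+O(1)\le\gamma(\mu^\circ,u^\circ)\lambda+O(1).$$

**Case (III): $\mathcal L(\mu^\circ,u)>u/(1-u)$.** The function $\mu c'(\mu)-(a/\mu)g'(1-a/\mu)$ is positive at $\mu^\circ$. At $a/u^\circ\le\mu^\circ$ it is nonpositive, by (6) for $(\mu^\circ,u^\circ)$. So it has a root $\tilde\mu\in[a/u^\circ,\mu^\circ)$.

This root maximizes the concave function $g(1-a/x)-c(x)$ on $x>a$. The maximum is at least the value at $\mu^\circ$, which is at least $g(1-u^\circ)-c(\mu^\circ)$. Hence (7) is preserved, and $\tilde\mu$ is an equilibrium of dedicated queues. The point $(\tilde\mu,a/\tilde\mu)$ lies within $O(1/N)$ of $(\mu^\circ,u^\circ)$, so the cost is as required. ∎

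### Proof of Theorem 4.

*Formulas for complete pooling.* We first record some formulas for arbitrary stable rates. Let
$$\varepsilon=\sum_j\mu_j-\lambda,\qquad Y_+=\int_0^\infty e^{-\lambda t}\prod_j(1+\mu_jt)\,dt,\qquad Y=Y_++\frac1\varepsilon.$$
Writing $e^{\lambda m}=\int_{-\infty}^m\lambda e^{\lambda t}dt$ in the definition of $Z$ gives $Z=\lambda Y/\prod_j\mu_j$. Also, $Z_i=\lim_{\mu_i\to\infty}Z$ and $L_i=-\mu_i\partial_i\log Z$. Therefore
$$I_i=\frac{\mu_i\,\partial_iY_+}Y,\qquad L_i=u_i+\mu_i\zeta,\qquad\text{where }\zeta=\frac1{\varepsilon^2Y}\le\frac1\varepsilon.\tag{13}$$
Conservation of flow gives $\sum_i\mu_iI_i=\varepsilon$. Hence
$$\sum_iI_i(L_i-u_i)=\varepsilon\zeta\le1.\tag{14}$$

*The program (8).* Put $L=\mathcal L(\mu,u)$ and $q=L-u$, so that $c_Ep\mu^p=L(1-u)$. Up to a constant factor, $\gamma$ equals
$$F(u,q)=\frac{s+q}{u\,[(u+q)(1-u)]^{1/p}},\qquad0\le q\le\frac{u^2}{1-u}.$$

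First drop the upper bound on $q$. For fixed $q$, the logarithm of the denominator is strictly concave in $u$. Its maximizer solves
$$\frac1L=\frac1{1-u}-\frac pu.\tag{15}$$
This curve starts, at $q=0$, from $L=u=(p+1)/(p+2)$. On it, $L>1-u$ and
$$\frac{du}{dL}=-\Big(\frac{L^2}{(1-u)^2}+\frac{pL^2}{u^2}\Big)^{-1}\in(-1,0).$$
So $L$ increases and $u$ decreases as $q$ grows. Along the curve,
$$\frac{d\log F}{dq}=\frac1{s+q}-\frac1{pL},$$
which has the sign of $(p-1)L+u-s$. Because $p\ge2$, the quantity $(p-1)L+u$ increases strictly from $s_0$ to $\infty$.

The relaxed problem therefore has exactly one local minimizer, and it is global. It lies at $q=0$ if $s\le s_0$. Otherwise it is the point of (15) with $(p-1)L+u=s$.

On (15), the inequality $L<u/(1-u)$ is equivalent to $u/(1-u)>p+1-u$, that is, to $u>\hat u$. At $u=\hat u$ we have $L=p+1-\hat u$, and so $(p-1)L+u=s_1$. Hence the relaxed minimizer satisfies the dropped constraint strictly if $s<s_1$, satisfies it with equality if $s=s_1$, and violates it if $s>s_1$.

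(a) The minimizer has $L=u^\circ=(p+1)/(p+2)$ and $\mu^\circ u^\circ=a^\star$. So $\Gamma=c_S/a^\star$. In the proof of Theorem 3(ii) we have $1/2<u\le u^\circ$ for large $\lambda$. Thus
$$\mathcal L(\mu^\circ,u)=\frac{u^\circ(1-u^\circ)}{1-u}\le u<L_N^{\rm pool}(u).$$
Case (II) applies and gives complete pooling.

(b) The description of the minimizer was obtained above. Under dedicated queues, every server operates on the curve $L=u/(1-u)$. The infimum of $\gamma$ on that curve exceeds $\Gamma$, because sublevel sets are compact and the unique minimizer is off the curve. Summing over servers gives a loss of order $\lambda$.

Under complete pooling, put $\delta_i=I_i(L_i-u_i)$. In equilibrium, $c_Ep\mu_i^p=u_i(1-u_i)+\delta_i$. Since $a^\star$ is the maximum of $u\,[u(1-u)/(c_Ep)]^{1/p}$, we get
$$\mu_iu_i\le a^\star+\big(\delta_i/(c_Ep)\big)^{1/p}.$$
By (14) and concavity, $\lambda\le Na^\star+O(N^{1-1/p})$. So $C\ge c_S\lambda/a^\star-o(\lambda)$. Finally, $c_S/a^\star>\Gamma$ by uniqueness of the minimizer.

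(c) A constrained minimizer with $L<u/(1-u)$ would be a local minimizer of the relaxed problem. This is impossible for $s\ge s_1$, so every minimizer has $L=u/(1-u)$. In the proof of Theorem 3(ii) we then have
$$\mathcal L(\mu^\circ,u)=\frac{u^\circ}{1-u}\ge\frac u{1-u},$$
and the construction gives dedicated queues. ∎

## PROOFS FROM SECTION 5

### Proof of Theorem 5.

Let servers 1 and 2 have rates $x>y$, and put
$$m_n=\int_0^\infty t^ne^{-\lambda t}\prod_{j\ge3}(1+\mu_jt)\,dt.$$
Then $Y_+=m_0+(x+y)m_1+xy\,m_2$. By (13),
$$\frac{I_1}x=\frac{m_1+ym_2}Y,\qquad\frac{I_2}y=\frac{m_1+xm_2}Y,\qquad I_1-I_2=\frac{(x-y)m_1}Y.$$
By (3) and (13), the marginal idle time of server $i$ is
$$M_i:=\partial_iI_i=u_i\frac{I_i}{\mu_i}+I_i\zeta.\tag{16}$$
Subtracting, we obtain
$$M_1-M_2=\frac{x-y}Y\Big[m_1\Big(\zeta-\frac{I_1}x\Big)-m_2u_2\Big].\tag{17}$$

(i) Here $m_0=m_1=1$, $m_2=2$ and $\varepsilon=x+y-1$. The bracket in (17) equals
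$$\frac1Y\Big(\frac1{\varepsilon^2}-\frac2\varepsilon-5-2\varepsilon\Big)=-\frac{(\varepsilon+1)(2\varepsilon^2+3\varepsilon-1)}{\varepsilon^2Y}.$$
It vanishes at $\varepsilon=(\sqrt{17}-3)/4$. So $M_1=M_2>0$ at the stated rates. Take this common value as the slope of $c$. Both first order conditions then hold.

It remains to show that $I_1$ is concave in $x$ for all $x,y>1/2$. The same then holds for server 2 by symmetry. We have
$$1-I_1=\frac{Ax+\nu}{x^2+2\nu x+\nu},\qquad A=\frac{y+1}{2y+1}\in\Big(\frac12,\frac34\Big),\qquad\nu=\frac{y^2}{2y+1}>\frac18.$$
The second derivative of this expression in $x$ has the sign of
$$Ax^3+3\nu x(x-A)+\nu^2(6x-1-2A)+4\nu^3.$$
Bounding the four terms in turn, this is at least
$$\frac1{16}-\frac{3\nu}8+\frac{\nu^2}2+\frac{\nu^2}2=\Big(\nu-\frac3{16}\Big)^2+\frac7{256}>0.$$
Both rates are therefore global best responses.

(ii) Suppose that an equilibrium has $x>y$, and let $a=\lambda/N$. Convexity of $c$ gives $M_1=c'(x)\ge c'(y)=M_2$. By (17), $I_1/x<\zeta$. Then (16) and (13) give
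$$c'(a)\le M_1<(u_1+I_1)\zeta\le\frac1\varepsilon,$$
and so $\varepsilon/a<1/\kappa$.

On the other hand, every $\mu_i$ exceeds $a$. So (16) gives $c'(a)\le I_i(1/a+1/\varepsilon)$ for every $i$. We sum these inequalities and use $a\sum_iI_i\le\sum_i\mu_iI_i=\varepsilon$. The result is
$$N\kappa\le\frac\varepsilon a+1<\frac1\kappa+1.$$
This contradicts $N\ge(1+\kappa)/\kappa^2$. ∎

### Proof of Theorem 6.

By (10), $U_i=\log Z_i(\boldsymbol\mu_{-i})-\log Z(\boldsymbol\mu)-c_i(\mu_i)$. So $U_i-\Phi$ does not depend on $\mu_i$, and $\Phi$ is an exact potential.

The Hessian of $\log Z$ is the covariance matrix of $(V_1^+,\dots,V_N^+)$. It is positive definite because $\pi$ is positive everywhere. Hence $\Phi$ is strictly concave on the stable set, which is open and convex.

Set $\Phi=-\infty$ where $Z=\infty$. By Fatou's lemma, $\Phi$ is upper semicontinuous on $[0,\infty)^N$. The integral over $\{\mathbf v<\mathbf 0\}$ gives a positive lower bound on $Z$ that does not depend on $\boldsymbol\mu$, and each $c_i$ tends to infinity. So the superlevel sets of $\Phi$ are compact. By Lemma 1, they lie in the stable set. Thus $\Phi$ has a unique maximizer.

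This maximizer is an equilibrium, since destabilizing deviations yield $-\infty$. Conversely, every equilibrium is a stationary point of $\Phi$ and so equals the maximizer.

Let $\mathcal B$ denote one round of best responses. Each best response is the unique root of $\partial_i\Phi=0$, so $\mathcal B$ is continuous by the implicit function theorem. It increases $\Phi$ strictly except at the maximizer. The iterates stay in a compact set, and every limit point $\boldsymbol\mu$ satisfies $\Phi(\mathcal B\boldsymbol\mu)=\Phi(\boldsymbol\mu)$. Hence they converge to the maximizer. ∎

### Proof of Theorem 7.

*A lower bound for all architectures.* By Theorem 2(i), $\phi(\mu_i)=L_i$ in equilibrium. Convexity of $\phi$ gives $L_i\ge1+\eta(\mu_i/\mu_0-1)$. Hence $\mu_i/\mu_0\le1+(L_i-u_i)/\eta$. We multiply by $u_i\le1$ and sum over $i$. With patient jobs, this gives
$$R\le N+\frac Q\eta,\qquad\text{and so}\qquad C\ge c_SR+\Big(\bar w-\frac{c_S}\eta\Big)Q.\tag{18}$$

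*Equilibrium under square-root staffing.* In the pooled queue the equilibrium is unique, and hence symmetric. Its rate is the root of
$$\Delta(\mu)=\phi(\mu)-L_N^{\rm pool}\big(\lambda/(N\mu)\big),$$
which is strictly increasing in $\mu$.

We use the Halfin–Whitt limit [16]: if $\rho\to\infty$ and $(N-\rho)/\sqrt\rho\to\beta>0$, then $\mathrm{ErlC}(N,\rho)\to\alpha(\beta)$. Since $\alpha$ decreases from 1 to 0, the function $z$ is an increasing bijection from $(0,\infty)$ onto $\mathbb R$.

Suppose that $(N-R)/\sqrt R\to z_0$. For $\beta>0$, define $\mu^{(\beta)}$ by $N-\lambda/\mu^{(\beta)}=\beta\sqrt R$. At this rate,
$$\frac{\mu^{(\beta)}}{\mu_0}=1+\frac{\beta-z_0+o(1)}{\sqrt R},\qquad L_N^{\rm pool}=1+\frac{\alpha(\beta)/\beta-\beta+o(1)}{\sqrt R}.$$
It follows that $\sqrt R\,\Delta(\mu^{(\beta)})\to\eta\,(z(\beta)-z_0)$.

Let $\beta_0=z^{-1}(z_0)$. By monotonicity of $\Delta$, the equilibrium rate $\mu$ satisfies $(N-\lambda/\mu)/\sqrt R\to\beta_0$. Therefore $\mu\to\mu_0$, the delay probability tends to $\alpha(\beta_0)$, and $Q/\sqrt R\to\alpha(\beta_0)/\beta_0$. Consequently,
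$$\frac{C-c_SR}{\sqrt R}\to c_S\,z(\beta_0)+\bar w\,\frac{\alpha(\beta_0)}{\beta_0}=J(\beta_0).\tag{19}$$

(i) The function $J$ is continuous and tends to infinity at both ends of $(0,\infty)$, so it has a minimizer $\beta^\star$. By (19), the proposed staffing costs $c_SR+J(\beta^\star)\sqrt R+o(\sqrt R)$.

An optimal staffing level costs no more than this, so it has $N\le R+O(\sqrt R)$. By (18), it also has $Q=O(\sqrt R)$ and $N\ge R-O(\sqrt R)$. Thus $(N-R)/\sqrt R$ is bounded. Applying (19) along convergent subsequences shows that the optimal cost is at least $c_SR+J(\beta^\star)\sqrt R-o(\sqrt R)$. The bound $C\ge c_SR$ for all architectures follows from (18).

(ii) Fix $a_0>\mu_0$ and let $N=\lceil\lambda/a_0\rceil$. The equilibrium rate exceeds $\lambda/N$, so $\liminf\phi(\mu)\ge\phi(a_0)>1$. By (5),
$$\phi(\mu)\le1+\frac1{N(1-u)}.$$
Hence $u\to1$, $\mu\to a_0$ and $Q/N\to\phi(a_0)-1$. It follows that
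$$\frac C\lambda\to\frac{c_S+\bar w\,(\phi(a_0)-1)}{a_0}.$$
At $a_0=\mu_0$ the right side equals $c_S/\mu_0$, and its derivative is $(\eta\bar w-c_S)/\mu_0^2<0$. So, for some $\delta>0$ and all large $\lambda$, the optimal cost is at most $c_SR-\delta\lambda$. By (18), the mean wait under optimal staffing satisfies
$$\frac Q\lambda\ge\frac{\delta}{c_S/\eta-\bar w}>0.\qquad∎$$
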